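# Diffusion Rates in Generalized Poisson Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth of a linear diffusion on a count-weighted temporal network is commonly predicted from the spectral radius of the mean adjacency matrix. We determine when this prediction is right, and what replaces it, for undirected networks with independent Poisson or overdispersed Generalized Poisson weights and a time-constant mean matrix. We assume that retention at the nodes is comparable to the spectral radius and that the dispersion ratio is at most of that order. The mean matrix is arbitrary, provided that its effective size $n$, the squared ratio of its spectral radius to its largest Euclidean row norm, diverges. The diffusion rate is then given by a one-dimensional minimization, with an error that vanishes uniformly in the number of nodes $N$. Below an explicit dispersion threshold, the mean matrix predicts the rate up to a negative power of $n$. Above it, diffusion is strictly slower, and the finite-size correction lies asymptotically between $\chi/\log^2N$ and $\chi/\log^2n$, with the same explicit constant $\chi$. When $n=N^{1-o(1)}$, this establishes the Brunet–Derrida correction for these random matrix products.

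*Keywords:* Overdispersion, Lyapunov Exponent, Node Centrality, Directed Polymers, Phase Transition.

## 1 Introduction

Spreading on a temporal network depends on the ordered product of its adjacency matrices. Such products determine, for example, the epidemic threshold of linearized contagion models (Valdano et al., 2015). A statistical model supplies a mean matrix and a law for the fluctuations around it. One would like to read the speed of spreading from these two ingredients.

Carallo, Casarin and Peruzzi (2026) model count-weighted networks with the Generalized Poisson (GP) distribution and estimate dispersion ratios ranging from about 15 to more than $10^4$. They state a concentration bound for the spectral radius of one snapshot, and infer that the mean matrix $\Lambda$ predicts diffusion rates and centrality. With $N$ nodes and dispersion ratio $\rho$, their bound is informative only when $\rho\log N$ is small relative to the spectral radius $\varrho(\Lambda)$. It also concerns a single matrix, so the growth of the product is left open.

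This work makes three contributions, all for independent snapshots with a common mean matrix and in the regime stated in Section 3. First, we find the growth rate of the product for every mean matrix of diverging effective size. No regularity, expansion or bound on $N$ is needed. Second, we locate the exact dispersion at which the mean matrix stops predicting this rate, and give sharp finite-size bounds beyond it. Third, for networks whose nodes have comparable mean centralities, we show that realized centrality concentrates on few nodes at the same threshold.

Regarding the rate, our formula has the form of the free energy of a directed polymer on a tree (Derrida and Spohn, 1988; Buffet et al., 1993). Cook and Derrida (1990) proposed it, by analogy with the tree, for products of homogeneous sparse random matrices. On the complete graph, the case of stable weights is exactly solvable (Cohen and Newman, 1984; Comets et al., 2019), while Cosco et al. (2021) study disorder phases on general infinite graphs. The closest result for arbitrary finite geometry concerns static percolation: Christoph et al. (2026) place its threshold at the inverse spectral radius for essentially all finite graphs.

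Regarding the correction, Brunet and Derrida (1997) predicted a universal shift of order $\log^{-2}N$ in the speed of fronts made of $N$ particles. It was proved for branching random walks with selection by Bérard and Gouéré (2010), and for the noisy Fisher–KPP equation by Mueller et al. (2011). Ding et al. (2015) found a related term for minimum mean-weight cycles in the complete graph. To our knowledge, it had not been proved for the matrix products studied here, even on the complete graph.

Counting paths confined to a strip is a method we borrow from this literature (see also Gantert et al., 2011). The main new ingredient is a way to carry it to an arbitrary network. We stop at the first time a walk kernel exceeds a summable envelope. This selects two nodes and a time scale for which all intersections between paths can be controlled.

Section 2 defines the diffusion and Section 3 states the results. Section 4 applies them to specific networks, and Section 5 concludes.

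## 2 Diffusion in Dynamic Networks

Let $\Lambda=(\mu_{ij})\ne0$ be a symmetric nonnegative $N\times N$ matrix with zero diagonal, and let $\theta\in[0,1)$. The adjacency matrices $Y_t$ are symmetric with zero diagonal, and
$$Y_{ijt}\sim\mathcal{GP}((1-\theta)\mu_{ij},\theta),\qquad i<j,\quad t\ge1,$$
independently. Each weight has mean $\mu_{ij}$ and variance $\rho\mu_{ij}$, where $\rho=(1-\theta)^{-2}$.

A $\mathcal{GP}(\lambda,\theta)$ variable is the sum of a Poisson($\lambda$) number of independent Borel variables $J$ (Consul, 1989). The law of $J$ and its size-biased version $\hat J$ are
$$\mathbb P(J=j)=\frac{e^{-\theta j}(\theta j)^{j-1}}{j!},\qquad \mathbb P(\hat J=j)=(1-\theta)\,j\,\mathbb P(J=j),\qquad j\ge1.$$

**Definition 1 (Diffusion rate).** For a retention parameter $a>0$, let $A_t=aI+Y_t$ and $x_t=A_tx_{t-1}$, with $x_0=\mathbf 1$. The diffusion rate is
$$\gamma=\lim_{T\to\infty}\frac1T\log\|A_T\cdots A_1\|.$$

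The limit exists almost surely and in expectation (Furstenberg and Kesten, 1960). Retention is needed because $Y_t=0$ has positive probability. Replacing $Y_t$ by its mean gives the prediction $\log(a+\varrho(\Lambda))$.

**Proposition 1 (Monotonicity).** *For fixed $\Lambda$ and $a$, the rate $\gamma$ is non-increasing in $\theta\in[0,1)$.*

Thus dispersion cannot accelerate diffusion when the means are held fixed. The accuracy of our formula for the slowdown depends on the following quantity.

**Definition 2 (Effective size).** The effective size of $\Lambda$ is
$$n=\frac{\varrho(\Lambda)^2}{\max_i\sum_j\mu_{ij}^2}.$$

One has $1\le n\le N$. With equal edge means, $n$ is the degree of a regular graph, and the size of the smaller side of a complete bipartite graph.

## 3 GP Diffusion Rates

All proofs are collected in the Supplement.

### 3.1 The rate and its finite-size correction

Define
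$$m(s)=a^s+\varrho(\Lambda)\,\mathbb E\hat J^{\,s-1},\qquad \gamma_*=\min_{0<s\le1}\frac{\log m(s)}{s},\tag{1}$$
and let $s_*$ be the minimizer. The value at $s=1$ is the mean-matrix prediction. We consider sequences of models, suppressing the index, that satisfy

**A1)** $n\to\infty$, $\theta$ converges in $[0,1]$, $a/\varrho(\Lambda)\to\bar a\in(0,\infty)$, and $\rho/\varrho(\Lambda)\to\bar\rho\in[0,\infty)$.

Under A1 the following limit exists:
$$\Theta=\frac{\bar a^{\bar a}}{(1+\bar a)^{1+\bar a}}\ \lim\frac{\exp(\mathbb E\log\hat J)}{\varrho(\Lambda)}.$$

**Theorem 1 (Diffusion rate).** *Every model satisfies $\gamma\le\gamma_*$. Under A1, $\gamma_*-\gamma\to0$, and the following hold.*

*i) If $\Theta<1$, there is $c>0$ such that eventually $\gamma_*=\log(a+\varrho(\Lambda))$ and $\gamma_*-\gamma\le n^{-c}$.*

*ii) If $\Theta\ge1$, then $\chi=\lim\frac{\pi^2}{2}s_*(\log m)''(s_*)$ exists in $(0,\infty)$, and*
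$$\gamma_*-\gamma\le\frac{\chi+o(1)}{\log^2n}.$$

*iii) If $\Theta>1$, then also*
$$\gamma_*-\gamma\ge\frac{\chi-o(1)}{\log^2N}.$$

To first order, the geometry enters only through $\varrho(\Lambda)$. If $\Theta>1$ and $n=N^{1-o(1)}$, the second-order term is universal too:
$$\gamma=\gamma_*-\frac{\chi+o(1)}{\log^2N}.\tag{2}$$

### 3.2 The dispersion threshold

**Corollary 1 (Threshold).** *Under A1, $\gamma-\log(a+\varrho(\Lambda))\to0$ if and only if $\Theta\le1$. If moreover $\theta\to1$ and $\bar\rho>0$, this condition reads*
$$\bar\rho\le2e^{\gamma_E}\,\frac{(1+\bar a)^{1+\bar a}}{\bar a^{\bar a}},$$
*where $\gamma_E$ is Euler's constant, and*
$$\gamma-\log\varrho(\Lambda)\to\min_{1/2<s\le1}\frac1s\log\Big(\bar a^s+\frac{(2\bar\rho)^{s-1}\Gamma(s-\frac12)}{\sqrt\pi}\Big).$$

As $\bar a\downarrow0$, the critical ratio $\rho/\varrho(\Lambda)$ tends to $2e^{\gamma_E}\approx3.56$. The mean matrix therefore remains accurate well beyond the range covered by snapshot concentration. Past the threshold, it overstates the spread by a factor exponential in time.

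### 3.3 Node centrality

Let $\pi_t=x_t/\sum_ix_{it}$ be the vector of node shares. Its average concentration is $\mathcal H_T=T^{-1}\sum_{t<T}\mathbb E\sum_i\pi_{it}^2$.

**Corollary 2 (Node centrality).** *Assume A1 with $\bar\rho>0$. Suppose that $\Lambda$ has a positive Perron vector whose entries have bounded ratios along the sequence. Set $\Delta=\log(a+\varrho(\Lambda))-\gamma$. There is a constant $C$ such that eventually*
$$C^{-1}\Delta\le\liminf_{T\to\infty}\mathcal H_T\le\limsup_{T\to\infty}\mathcal H_T\le C\Delta.$$

For $\Theta\le1$, the largest share is negligible on average. For $\Theta>1$, the leading node holds on average a fraction of the total that is bounded away from zero, although the mean matrix assigns every node a share of order $1/N$.

### 3.4 Other weight distributions

The argument uses the infinite divisibility of the GP. Let $B$ be symmetric and nonnegative, with zero diagonal, $\varrho(B)=1$ and effective size $n$. Let $\Pi$ be a measure on $(0,\infty)$ with finite first moment. Take $Y_{ijt}$ to be the sum of the points of a Poisson process with intensity $B_{ij}\Pi$, independently over $i<j$ and $t$. Define $\gamma_*$ and $s_*$ as in (1), now with
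$$m(s)=a^s+\int w^s\,\Pi(dw),\qquad\text{and set}\qquad H(s)=\log m(s)-s\,\frac{m'(s)}{m(s)}.$$
The GP network is the case $B=\Lambda/\varrho(\Lambda)$ and $\Pi=(1-\theta)\varrho(\Lambda)\,\mathbb P(J\in\cdot)$. The assumption becomes

**A2)** $n\to\infty$, and there are $a_\infty>0$, $\Pi_\infty\ne0$ and an open interval $\mathcal I\subset(0,\infty)$ containing $1$ such that $a\to a_\infty$ and $m\to m_\infty<\infty$ on $\mathcal I$. The minimum of $s^{-1}\log m_\infty(s)$ over $(0,1]$ is attained in $\mathcal I$.

Here $m_\infty$ and $H_\infty$ are the functions associated with $(a_\infty,\Pi_\infty)$.

**Theorem 2 (Infinitely divisible weights).** *Under A2, the conclusions of Theorem 1 hold, with the conditions $\Theta<1$, $\Theta\ge1$ and $\Theta>1$ replaced by $H_\infty(1)>0$, $H_\infty(1)\le0$ and $H_\infty(1)<0$.*

## 4 Applications

### 4.1 Latent space networks

Consider the specification of Carallo et al. (2026) with the latent variables held fixed in time:
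$$\log\mu_{ij}=\alpha_i+\alpha_j+f-\|\mathbf z_i-\mathbf z_j\|^2.$$
Draw the node effects and positions independently from fixed Gaussian laws, and condition on them. With high probability, the average row sum is at least $cNe^f$ and the largest entry is at most $N^{o(1)}e^f$. Hence $n=N^{1-o(1)}$, and under A1 the expansion (2) holds above the threshold. If the effects and positions are uniformly bounded and $\bar\rho>0$, Corollary 2 applies as well.

### 4.2 Networks with communities

Let $\Theta>1$, and take disjoint cliques of size $n+1$, all with the same spectral radius. The rate of a disconnected network is the largest rate of its components. By (2), the correction is asymptotic to $\chi/\log^2n$, however large $N$ is.

Now replace half of the nodes by one large clique with that same spectral radius. The effective size is unchanged, and the correction becomes $\chi/\log^2N$. Both bounds in Theorem 1 are therefore attained.

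## 5 Conclusion

Under A1, the diffusion rate of a GP temporal network is determined asymptotically by its mean spectral radius, its retention and its dispersion. The mean matrix gives the correct rate exactly up to an explicit threshold. Beyond it, diffusion is slower and finite-size effects decay logarithmically. Time-varying means, dependent snapshots and underdispersion are not covered by these results.

---

# Supplementary Materials

## A Proofs of the results

Sections A.1–A.5 prove Theorem 2, and Section A.6 derives the other statements. Asymptotic inequalities are understood far enough along the sequence. Constants never depend on $N$ or $B$.

### A.1 Paths and tilted weights

At time $t$, a path either *stays* at its node, with weight $a$, or *jumps* along one Poisson point of an incident pair, with the weight of that point. Entry $(j,i)$ of $A_T\cdots A_1$ is the sum, over paths from $i$ to $j$, of the product of their weights.

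The *word* of a path records the letter $\circ$ for a stay and the weight $w$ for a jump. In products, $\circ$ has value $a$. The *walk* of a path is its sequence of nodes with the stays deleted. Put $\nu=\delta_\circ+\Pi$, so that $m(s)=\int w^s\,d\nu$.

By the Mecke equation (Last and Penrose, 2017, Ch. 4), the expectation of a nonnegative sum over tuples of distinct Poisson points is the integral against the product of their intensities. An expected sum over paths is thus computed by integrating the word against $\nu^{\otimes T}$ and giving each jump $i\to j$ the factor $B_{ij}$.

Write $s=s_*$ and $\xi(w)=s\log w-\log m(s)$. We call the probability measure $e^\xi\nu$ the *tilted law*. Under it, $\mathbb E\xi=-H(s)$. The derivative of $s^{-1}\log m(s)$ is $-H(s)/s^2$, and $H$ is non-increasing. Pointwise convergence of $m$ on $\mathcal I$ implies locally uniform convergence of all its derivatives. There are two cases.

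- If $H_\infty(1)>0$, then $s=1$ eventually.
- If $H_\infty(1)\le0$, then $H_\infty$ vanishes at the limiting minimizer $s_\infty$. The limiting $\xi$ has mean zero and is negative at $\circ$, so its variance $\tau^2$ is positive. Hence $H_\infty$ is strictly decreasing, $s\to s_\infty$, $\mathbb V\xi\to\tau^2$, the fourth moments of $\xi$ are bounded, and $\chi=\pi^2\tau^2/(2s_\infty)$.

In both cases,
$$\mathbb E\xi\le0,\quad\text{with equality if }s<1.\tag{A.1}$$

The measures $w\Pi(dw)$ converge weakly on $(0,\infty)$, because their Mellin transforms converge near zero. We can therefore fix $c_0\in(0,1)$ such that $a\ge c_0$ and there is a measure $\Pi_0\le\Pi$ of mass $c_0$ carried by $[c_0,\infty)$.

We need the following form of the estimate of Mogulskii (1974).

**Lemma A.1 (Strips).** *Let $X_j$ be a random walk whose centered increments have bounded fourth moments and variance tending to $\tau^2>0$. Let $L\to\infty$ and $v=\pi^2\tau^2/(2L^2)$. For each $\zeta\in(0,1)$ there is $C$ such that, for all $t$ and all real $c_1,\dots,c_t$,*
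$$\mathbb P(|X_j-c_j|\le L/2,\ 1\le j\le t)\le Ce^{-(1-\zeta)vt},\tag{A.2}$$
$$\mathbb P(|X_j+vj|\le L/2,\ 1\le j\le t)\ge C^{-1}e^{-(1+\zeta)vt}.\tag{A.3}$$

*Proof.* Fix a large $\kappa$, put $e_\kappa=e^{-\pi^2\tau^2\kappa/2}$, and divide time into stretches of $\lfloor\kappa L^2\rfloor$ steps.

Brownian motion with variance $\tau^2$ remains in $[-\frac12,\frac12]$ until time $\kappa$ with probability at most $(4/\pi)e_\kappa$. Hence it lies in that interval at all points of a sufficiently fine finite grid with probability at most $\frac32e_\kappa$. By Anderson (1955), translating a centered cube cannot increase its centered Gaussian measure. The multivariate central limit theorem is uniform over rectangles. Each stretch therefore meets its constraints with conditional probability at most $2e_\kappa$, whatever the centers. This gives (A.2) for large $\kappa$.

From any point of $[-\frac14,\frac14]$, the Brownian motion remains in $(-\frac12,\frac12)$ and ends in $(-\frac14,\frac14)$ with probability at least $ce_\kappa$, where $c$ does not depend on large $\kappa$. The drift over one stretch is $O(1)=o(L)$. By Donsker's theorem and compactness of the set of starting points, the rescaled walk does the same with probability at least $ce_\kappa/2$. The Markov property gives (A.3). ∎

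### A.2 Upper bounds on the rate

Summing Perron vectors of the components of $B$ gives a vector $u>0$ with $Bu\le u$. For $x\ge0$, let $\Phi(x)=\sum_iu_ix_i^s$. Since $s\le1$, the function $\Phi$ is subadditive, and
$$\mathbb E\Phi(A_tx)\le m(s)\Phi(x).\tag{A.4}$$
Iteration and Jensen's inequality give $\gamma\le\gamma_*$, for every model.

We now prove part iii), where $s_\infty<1$. Fix $\eta,\zeta\in(0,1)$ and $\kappa>0$, and put $k=\lfloor\kappa\log^2N\rfloor$. Start from any $x\ge0$ with $\Phi(x)=1$. Give a path $p$ of length $t$ from $i$ to $j$ the score
$$\psi(p)=u_j\,(x_iw_1\cdots w_t)^s\,m(s)^{-t}.$$
For each $t$, the scores have expected sum at most $1$, and all initial scores are at most $1$. The event $\mathcal B$ that some path of length at most $k$ has score above $N^\eta$ thus has probability at most $kN^{-\eta}$.

*Paths that fall low.* Consider the paths whose score first falls below $N^{-1-\eta}$ at time $t\in\{0,\dots,k\}$, and let $y_t$ be their contribution to $A_t\cdots A_1x$. They end at no more than $N$ nodes, so Hölder's inequality gives
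$$\frac{\Phi(y_t)}{m(s)^t}=\sum_j\Big(\sum_{p\to j}\psi(p)^{1/s}\Big)^s\le N^{1-s}\Big(\sum_p\psi(p)^{1/s}\Big)^s\le N^{-\eta(1-s)}\Big(\sum_p\psi(p)\Big)^s.$$
By (A.4), all their continuations contribute at most $(k+1)N^{-\eta(1-s)}=o(1)$ to the expectation of
$$\Xi=m(s)^{-k}\,\Phi(A_k\cdots A_1x).$$

*Paths whose score stays in $[N^{-1-\eta},N^\eta]$.* By the Mecke equation, their expected total score is the probability of staying in this range in the following experiment. Draw independent tilted letters. Independently, draw a possibly killed chain $i_0,i_1,\dots$ with initial law $u_ix_i^s$ and kernel $B_{ij}u_j/u_i$, and advance it at each jump letter.

At the $r$th jump the log-score is $X_r+\log(u_{i_r}x_{i_0}^s)$, where $X_r$ is the sum of $\xi$ up to that jump. The random walk $X$ is independent of the chain. Let $q>0$ be the limiting probability of a jump letter. By (A.1) and Wald's identities, the increments of $X$ are centered, with variance tending to $\tau^2/q$. Their fourth moments are bounded, since the waiting times are geometric.

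With probability $1-o(1)$ there are at least $(1-\zeta)qk$ jumps. Condition on the chain and apply (A.2) with width $(1+2\eta)\log N$. The probability of staying is at most $P_0+o(1)$, where
$$P_0=C\exp\Big(-\frac{(1-\zeta)^2\pi^2\tau^2\kappa}{2(1+2\eta)^2}\Big)$$
and $C$ does not depend on $\kappa$.

Outside $\mathcal B$, every path belongs to one of these two classes. Thus $\mathbb E[\Xi;\mathcal B^c]\le P_0+o(1)$. Since $\mathbb E\Xi\le1$, the Cauchy–Schwarz inequality yields $\mathbb E\,\Xi^{1/2}\le P_0^{1/2}+o(1)$, uniformly in $x$. By homogeneity, this bound can be iterated over periods of length $k$, which gives
$$sk(\gamma-\gamma_*)\le\log P_0+o(1).$$
Letting $\kappa\to\infty$ and then $\eta,\zeta\to0$ proves iii). ∎

### A.3 Selecting two nodes and a time scale

Fix $\eta\in(0,1/10]$ and an integer $\ell\le n^{\eta/2}$. Set
$$\varepsilon=3n^{-\eta},\qquad\delta=n^{2\eta-1}.$$
Let $B'$ be $B$ with its entries larger than $n^{\eta-1}$ replaced by zero. A walk $(i_0,\dots,i_t)$ is *admissible* if it uses only positive entries of $B'$ and $i_p\ne i_q$ whenever $0<q-p\le\ell$. Let $W_t(i,j)$ be the sum of $\prod_pB'_{i_{p-1}i_p}$ over admissible walks of length $t$ from $i$ to $j$. The matrix $W_t$ is symmetric.

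**Lemma A.2 (First crossing).** *For large $n$, there are nodes $o,o'$ and an integer $K>n^{\eta/3}$ such that*
$$W_K(o,o')\ge\frac{\delta e^{-\varepsilon K}}{K^2},\qquad\max_{i,j}W_t(i,j)\le\frac{\delta e^{-\varepsilon t}}{t^2}\quad(1\le t<K).\tag{A.5}$$

*Proof.* The row sums of $B-B'$ are at most $n^{-1}/n^{\eta-1}=n^{-\eta}$, so $\varrho(B')\ge1-n^{-\eta}$. For $t\ge2$, each entry of $B^t$ is at most $\|Be_i\|_2\|Be_j\|_2\le1/n$. Hence all entries of $(B')^t$, $t\ge1$, are at most $n^{\eta-1}$.

We count admissible walks by an induction in the manner of Rosenfeld (2020). Let $u$ be a nonnegative unit Perron vector of $B'$, and put $\omega_t=u^\top W_tu$, so that $\omega_0=1$. Extending an admissible walk by one step either leaves it admissible or closes a loop of length $j\le\ell$. Therefore
$$\varrho(B')\,\omega_t\le\omega_{t+1}+n^{\eta-1}\sum_{j=1}^{\min(\ell,t+1)}\omega_{t+1-j}.$$
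Suppose that $\omega_{r+1}\ge(1-2n^{-\eta})\omega_r$ for all $r<t$. Each term of the sum is then at most $2\omega_t$. Since $2\ell n^{\eta-1}\le n^{-\eta}$, the same inequality follows for $r=t$.

Consequently $e^{\varepsilon t}\max W_t\ge e^{\varepsilon t}\omega_t/N\to\infty$ as $t\to\infty$. Let $K$ be the first $t\ge1$ with $\max W_t\ge\delta e^{-\varepsilon t}t^{-2}$, and let $(o,o')$ attain the maximum. For $t\le n^{\eta/3}$ this envelope exceeds $n^{\eta-1}$, so $K>n^{\eta/3}$. ∎

### A.4 From words to paths

For a probability density $h$ with respect to $\nu^{\otimes k}$, write $h_S$ for its marginal density on $S\subset\{1,\dots,k\}$. The *components* of $S$ are its maximal intervals. Call $h$ a *$(k,V,g)$-block* if it has three properties.

- **B1)** All words with $h>0$ have the same number $r\ge1$ of jumps.
- **B2)** Every word satisfies $w_1\cdots w_k\ge e^{kg}h(w)$.
- **B3)** For every $S$, $h_S\le\prod_IV_I$, the product running over the components of $S$. Here $V_I$ equals $V$, $2k$ or $e^{-2}$ according as $I$ contains neither, one or both of the endpoints $1,k$.

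**Proposition A.1 (Transfer).** *Fix $\eta\in(0,1/10]$. Suppose that there are $(k,V,g)$-blocks with $k\to\infty$, $k\le n^{\eta/100}$, $1\le V\le n^{1-3\eta}$ and $g$ bounded. Then $\gamma\ge g-O(1/k)$.*

*Proof.* Put $R=k^{11}$ and $\ell=k^{13}$. Apply Lemma A.2 and write $W=W_K(o,o')$.

*Step 1: a word with exactly $K$ jumps.* Write $K=jr+r'$ with $0\le r'<r$. Concatenate $j$ independent blocks, followed by $r'$ independent pieces of length $\lceil1/c_0\rceil$. Each such piece has one jump, at a uniform position and with weight law $\Pi_0/c_0$. All its marginal densities are at most $1$.

Let $T\ge K$ be the total length and $f$ the resulting density. An interval $I$ contains at least $|I|/k-C$ complete blocks and at most two partial ones. Hence B2 and B3 give
$$w_1\cdots w_T\ge e^{Tg-Ck}f(w),\qquad f_S\le\prod_ICk^2e^{-2|I|/k}\,V^{\mathbb 1\{1,T\notin I\}}.\tag{A.6}$$
Every block or piece has length at most $k$ and contains a jump. An interval containing $q$ jumps thus has length at most $(q+2)k$.

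For each shift $z\in\{0,k,\dots,(R-1)k\}$, let $Z_z$ be the sum of $f(\text{word})$ over paths from $o$ to $o'$ in the time window $(z,z+T]$ whose walk is admissible. Then $\mathbb EZ_z=W$.

*Step 2: how two paths intersect.* Extend all paths by stays to the times $1,\dots,T'$, where $T'=T+Rk$. Apply the Mecke equation to a pair $(p,p')$ counted by $Z_zZ_{z'}$. This expresses $\mathbb EZ_zZ_{z'}$ as a sum over the set $U$ of times at which both paths use the same Poisson point. At such a time the pair has one common letter and one factor $B'_{ij}$, and the directions of travel may agree or differ. At other times the paths are integrated separately. The term $U=\emptyset$ equals $W^2$.

Let $U\ne\emptyset$. The remaining times form $|U|+1$ gaps, some possibly empty. Call a gap *idle* if $p'$ makes no jump in it, and *active* otherwise. We claim that in an idle gap $p$ makes no jump either, and that the two paths cross the adjacent common edges in the same direction.

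An idle gap has length at most $(R+2)k\le\ell-2$. Let $i_0,\dots,i_q$ be the walk of $p$ in the gap. Let $i_{-1}$ and $i_{q+1}$ be the other endpoints of the adjacent common edges, where these exist. All these nodes are distinct, by admissibility. The node occupied by $p'$ lies in $\{i_{-1},i_0\}$, and equals $i_0$ for the first gap. It also lies in $\{i_q,i_{q+1}\}$, and equals $i_q$ for the last gap. This forces $q=0$ and places $p'$ at $i_0$, proving the claim.

Let $S$ be the union of $U$ and the idle gaps, restricted to $(z,z+T]$. The two words agree on $S$. If there are $d$ active gaps, this window splits into consecutive intervals
$$S_0,\ G_1,\ S_1,\ \dots,\ G_d,\ S_d,$$
where the $G_i$ are the parts of the active gaps inside the window and the nonempty $S_i$ are the components of $S$.

If the first gap is idle, the first jumps of $p$ and $p'$ are simultaneous, which forces $z=z'$. The same holds for the last gap and the last jumps. Thus $z\ne z'$ implies $S_0=S_d=\emptyset$ and $d\ge2$.

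*Step 3: covariances.* Fix the intervals and the two words. Let $r_i$ be the number of jumps of $p'$ in the $i$th active gap. Then $1\le r_i<K$ and $K-\sum_ir_i=|U|\le|S|$. Moreover $1+|G_i|\le Dr_i$, where $D=4k$ if $z=z'$ and $D=\ell$ otherwise.

Given the walk of $p$, there are at most $2^d$ choices for the directions of $p'$ on $U$. These fix the endpoints of $p'$ in every active gap. By (A.5), the sum over both walks, divided by $W^2$, is at most
$$\frac{2^d}{W}\prod_{i=1}^d\frac{\delta e^{-\varepsilon r_i}}{r_i^2}\le2^d\delta^{d-1}e^{\varepsilon|S|}\,T^2\prod_{i=1}^dD^2\varphi(|G_i|),\qquad\varphi(x)=(1+x)^{-2}.\tag{A.7}$$

Next integrate over the words. The set $U$ is recovered as the set of jump times in $S$, and $\nu(\{\circ\})=1$. The total mass of the word pairs is therefore at most the integral, against $\nu^{\otimes S}$, of the product of their two marginal densities on $S$. This is at most $\sup f_S$, with times counted from $z$. Since $\varepsilon\le1/k$ and $e^{-x/k}\le Ck^2\varphi(x)$, (A.6) gives, for $d\ge1$,
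$$e^{\varepsilon|S|}\sup f_S\le V^{d-1}\prod_{i=0}^dCk^4\varphi(|S_i|).$$

The $2d+1$ interval lengths add up to $T$, and $\varphi*\varphi\le C\varphi$ on the nonnegative integers. Also $T^2\varphi(T)\le1$ and $\delta V\le n^{-\eta}$. Summing over the lengths, the terms with a given $d\ge1$ contribute at most
$$Ck^8D^2\,\big(Ck^4D^2n^{-\eta}\big)^{d-1}$$
to $\mathrm{Cov}(Z_z,Z_{z'})/W^2$. The term $d=0$ occurs only for $z=z'$. By (A.6) and (A.7) it is at most $C\delta^{-1}T^2k^2e^{-T/k}$, which is $o(1)$ because $T>n^{\eta/3}$. Summing the geometric series yields
$$\mathbb VZ_z\le Ck^{10}W^2,\qquad\mathrm{Cov}(Z_z,Z_{z'})\le Ck^{64}n^{-\eta}W^2\le\frac{CW^2}{k}\quad(z\ne z').$$
Hence $\mathbb V(\sum_zZ_z)\le C(RW)^2/k$. By Chebyshev's inequality, with probability $1-O(1/k)$ some $Z_z$ is at least $W/2$.

*Step 4: iteration.* On this event, (A.5), (A.6) and $T\ge K>n^{\eta/3}$ give
$$(A_{T'}\cdots A_1)_{o'o}\ge\tfrac12a^{Rk}e^{Tg-Ck}W\ge e^{T'(g-C/k)}.\tag{A.8}$$
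Since $W_K$ is symmetric, the same estimate holds with $o$ and $o'$ exchanged.

Divide time into periods of length $T'$ and start at $o$. In each period, move to the other selected node if the corresponding entry satisfies (A.8). Otherwise remain in place, using the diagonal entry, which is at least $a^{T'}$. The product of the chosen entries bounds an entry of the full matrix product from below. Periods are independent, so each contributes an expected logarithm of at least $T'(g-O(1/k))$. ∎

### A.5 Lower bounds on the rate

It remains to construct blocks. Let $b=\lceil\log n/\log(1+c_0)\rceil$ and $k=k_0+2b$, with $k_0$ chosen below. Draw independent letters in three parts: a *buffer* of length $b$, a *core* of length $k_0$, and another buffer of length $b$. Core letters have the tilted law. Buffer letters have law $(\delta_\circ+\Pi_0)/(1+c_0)$, whose density is at most $(1+c_0)^{-1}$.

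Condition on an event $\mathcal E$ depending on the core. The buffers contain a jump with probability at least $1/2$, so some total number of jumps $r\ge1$ has conditional probability at least $1/(2k)$. Condition on this number too, and let $h$ be the resulting density. Then B1 holds, and
$$h\le\frac{2k}{\mathbb P(\mathcal E)}\exp\Big(\sum_{\rm core}\xi\Big).\tag{A.9}$$

Suppose that, whenever $S$ meets the core in $d\ge1$ intervals,
$$\exp\Big(\sum_{S\cap{\rm core}}\xi\Big)\frac{\mathbb P(\mathcal E\mid w_S)}{\mathbb P(\mathcal E)}\le V_0^d,\qquad\text{where }V_0\ge1\text{ and }V:=2kV_0\le n^{1-3\eta}.\tag{A.10}$$
Then $h_S\le2k(1+c_0)^{-|S\cap{\rm buffers}|}V_0^d$, also when $d=0$. A component that contains an endpoint and meets the core contains a whole buffer, so its factor is at most $V/n\le e^{-2}$. A component that misses the core has factor at most $2k$, and any other has factor at most $V$. Thus (A.10) implies B3.

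*Proof of part i).* Here $s=1$ and $H_\infty(1)>0$. For a small fixed $\vartheta\in(0,1)$,
$$\mathbb Ee^{\vartheta\xi}=m(1+\vartheta)/m(1)^{1+\vartheta}\le1.$$
Take $\eta=1/10$ and $k_0=\lfloor n^{\vartheta/2000}\rfloor$. Let $\mathcal E$ be the event that the sum of $\xi$ over every interval of the core is at most $\frac12\log n$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le k_0^2n^{-\vartheta/2}\le\frac12$, so (A.10) holds with $V_0=2\sqrt n$.

The core has weight $m(1)^{k_0}\exp(\sum\xi)$, and the buffers have weight at least $c_0^{2b}$. By (A.9), B2 holds with $g=\log m(1)-O(k^{-1}\log n)$. Proposition A.1 proves i). ∎

*Proof of part ii).* Fix $\eta\in(0,1/10]$ and $M\ge1$. Put
$$L=(1-5\eta)\log n,\qquad v=\frac{\pi^2\tau^2}{2L^2},\qquad k_0=\lceil ML^3\rceil.$$
Choose a constant $\zeta>0$ so small that $2\zeta vk_0\le\eta\log n$. Let $X_j$ be the centered partial sums of $\xi$ in the core, and let
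$$\mathcal E=\{|X_j+vj|\le L/2\ \text{ for all }j\le k_0\}.$$

On $\mathcal E$, (A.1) shows that the sum of $\xi$ over an interval $I$ is at most $L-v|I|$. Let $S$ meet the core in $d\ge1$ intervals of total length $\sigma$. Apply (A.2) successively to the at most $d+1$ remaining intervals, and (A.3) to $\mathbb P(\mathcal E)$. The left side of (A.10) is at most
$$e^{dL-v\sigma}\cdot C^{d+1}e^{-(1-\zeta)v(k_0-\sigma)}\cdot Ce^{(1+\zeta)vk_0}\le\big(C^3e^{L+2\zeta vk_0}\big)^d\le\big(C^3n^{1-4\eta}\big)^d.$$
Since $k=O(\log^3n)$, (A.10) holds.

For B2, write $\Sigma$ for the sum of $\xi$ over the core. The weight of the core is
$$e^{k_0\gamma_*}\,e^{\Sigma}\,e^{(1/s-1)\Sigma}.$$
By (A.9) and (A.3), the second factor is at least $h\,e^{-(1+\zeta)vk_0}/(2Ck)$. On $\mathcal E$, by (A.1), the third is at least $e^{-(1/s-1)(vk_0+L)}$. The buffers have weight at least $c_0^{2b}$. Hence B2 holds with
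$$kg=k\gamma_*-\frac{vk_0}{s}-C_1L,$$
where $C_1$ does not depend on $M$. Proposition A.1 gives
$$\gamma_*-\gamma\le\frac{\chi+C_1/M+o(1)}{(1-5\eta)^2\log^2n}.$$
Let $M\to\infty$ and $\eta\to0$. This proves ii) and completes the proof of Theorem 2. ∎

### A.6 The GP network

**Proof of Proposition 1.** The probabilities of $\hat J$ are proportional to $(\theta e^{-\theta})^{j-1}j^j/j!$, so $\hat J$ increases stochastically with $\theta$. Fix an edge and $\theta_1<\theta_2$, and let $\Pi_1,\Pi_2$ be the corresponding Lévy measures. Then $w\Pi_1(dw)$ and $w\Pi_2(dw)$ both have mass $\mu_{ij}$, and the second is stochastically larger.

Let $Y^{(r)}$ be compound Poisson with Lévy measure $(1-r)\Pi_1+r\Pi_2$. For an increasing concave $F$ on $[0,\infty)$,
$$\frac{d}{dr}\mathbb EF(Y^{(r)})=\int\mathbb E\Big[\frac{F(Y^{(r)}+w)-F(Y^{(r)})}{w}\Big]\,w\,(\Pi_2-\Pi_1)(dw)\le0,$$
because the quotient is non-increasing in $w$. The quantity $\mathbf 1^\top A_T\cdots A_1\mathbf 1$ is positive, non-decreasing and affine in each $Y_{ijt}$, so its logarithm is such a function. Replace the weights one at a time, divide by $T$, and let $T\to\infty$. ∎

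**Proof of Theorem 1 and Corollary 1.** Divide all weights and $a$ by $\varrho(\Lambda)$. This shifts $\gamma$ and $\gamma_*$ equally and leaves $H$, $s_*$ and $\chi$ unchanged. After rescaling,
$$m(s)=(a/\varrho(\Lambda))^s+\mathbb E(\hat J/\varrho(\Lambda))^{s-1}.$$

Suppose first that $\bar\rho>0$. If $\lim\theta<1$, all parameters converge and $m_\infty(0+)>1$, so A2 holds with $\mathcal I=(0,\infty)$. If $\theta\to1$, Stirling's formula gives
$$\mathbb P(J=j)=\frac{1+O(1/j)}{\theta\sqrt{2\pi}}\,j^{-3/2}e^{-j(\theta-1-\log\theta)},\qquad\theta-1-\log\theta\sim\frac1{2\rho}.$$
A Riemann sum then shows that, for $s>1/2$,
$$m(s)\to m_\infty(s)=\bar a^s+\frac{(2\bar\rho)^{s-1}\Gamma(s-\frac12)}{\sqrt\pi}.$$
This corresponds to $\Pi_\infty(dw)=(2\pi\bar\rho)^{-1/2}w^{-3/2}e^{-w/(2\bar\rho)}dw$. The function $m_\infty$ is infinite for $s\le1/2$ and diverges as $s\downarrow1/2$, so A2 holds with $\mathcal I=(1/2,\infty)$.

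In both cases, convergence of $m'(1)$ shows that $\Theta$ exists and that $(1+\bar a)H_\infty(1)=-\log\Theta$. Theorem 2 now gives Theorem 1.

If $\bar\rho=0$, then $\Theta=0$, since $\exp(\mathbb E\log\hat J)\le\mathbb E\hat J=\rho$. In particular $s_*=1$ eventually, and $\varrho(\Lambda)\to\infty$. Increase $\theta$ until $\rho=\varrho(\Lambda)$. The new sequence satisfies A1 with $\bar\rho=1$ and $\Theta<1$. Part i) for the original sequence follows from Proposition 1.

Finally, the minimum of $s^{-1}\log m_\infty(s)$ equals $\log m_\infty(1)$ exactly when $H_\infty(1)\ge0$. When $\theta\to1$, the identity $\Gamma'(\frac12)/\Gamma(\frac12)=-\gamma_E-2\log2$ gives
$$\lim\frac{\exp(\mathbb E\log\hat J)}{\varrho(\Lambda)}=\frac{\bar\rho}{2e^{\gamma_E}}.$$
Together with the formula for $m_\infty$, this proves Corollary 1. ∎

**Proof of Corollary 2.** We follow the overlap argument of Carmona and Hu (2002) and Comets et al. (2003). Work in the rescaled model, let $u$ be the Perron vector, and set
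$$Q_t=\frac{u^\top x_{t+1}}{m(1)\,u^\top x_t}=\frac{a+\sum_{i<j}b_{ij}Y_{ij,t+1}}{m(1)},\qquad b_{ij}=\frac{u_ix_{jt}+u_jx_{it}}{u^\top x_t}.$$
Given the past, $Q_t$ has mean $1$ and is bounded below by a positive constant. Its conditional cumulants of order $q=2,3$ are
$$\kappa_q=m(1)^{-q}\int w^q\,\Pi(dw)\sum_{i<j}B_{ij}b_{ij}^q.$$
The two integrals converge to positive finite limits. Because the entries of $u$ are comparable, the row sums of $B$ are of order one and $b_{ij}\asymp\pi_{it}+\pi_{jt}$. Hence $\kappa_2\asymp\sum_i\pi_{it}^2$ and $\kappa_3\le C\kappa_2$.

For $Q$ bounded away from zero,
$$\frac{(Q-1)^2}{2(1+Q)}\le Q-1-\log Q\le C(Q-1)^2.$$
By Cauchy–Schwarz, the conditional mean of the left side is at least $\kappa_2^2/(2\kappa_3+4\kappa_2)$. Thus $\mathbb E[-\log Q_t]\asymp\mathbb E\sum_i\pi_{it}^2$. The result follows because $T^{-1}\sum_{t<T}\mathbb E[-\log Q_t]\to\Delta$. ∎
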